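# A minimax threshold for selecting nonlinear interactions among exposures measured at repeated visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies of chemical mixtures rarely observe long-term exposure. They record a few noisy biomarker values per subject, average them, and search the averages for nonlinear interactions. We determine how large an interaction must be before any method can select it from $n$ subjects, $m$ visits and $p$ exposures. We assume bounded exposures whose low-dimensional densities are $\nu$-smooth and bounded below, and an $\alpha$-smooth response surface with a fixed number of active exposures. Within a subject, visit errors are independent and centered with bounded variance, and their law is otherwise unknown. Effect size is measured by low-degree polynomial coefficients. For pairwise models with $\alpha,\nu>1$, the minimax selection threshold has exact order
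$$\sqrt{\frac{\log p}{n}}+\Big[m\,\min\Big\{m,\ \log\frac{n}{\log p}\Big\}\Big]^{-(\alpha+\nu)/2}.$$
We (a) attain it with a rule that respects strong heredity and never models the errors, (b) prove a matching lower bound, which persists for known Gaussian errors and Gaussian outcome noise when $m$ is at least a power of $n/\log p$, and (c) show that no fixed number of visits identifies the presence of an interaction throughout this class.

## 1 Introduction

Phthalates and phenols leave the body quickly, so a single urine sample says little about a person's usual exposure. Cohort studies respond by collecting several specimens per participant [1]. The same studies increasingly ask whether chemicals act together, and whether their joint effect is nonlinear. How many specimens this question requires is therefore a basic matter of design.

The HiGLASSO framework of Boss et al. [2] brings these issues together. It expands each exposure in a polynomial basis and selects interactions under strong heredity. Its authors warn that poorly adjusted nonlinear main effects can appear as interactions. In their analysis of the LIFECODES cohort, they average 21 biomarkers over three visits to reduce measurement error. Their sparsistency theorem, however, concerns a fixed number of exactly observed covariates. With noisy exposures, fine features of a main effect cannot be seen, and so cannot be adjusted for by enlarging the basis.

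In this paper we find the order of this irreducible confounding. With $n_p=n/\log p$, the data resolve features of the exposure scale up to frequency $\Lambda=\min\{m,\sqrt{m\log n_p}\}$. Beyond that frequency, an $\alpha$-smooth main effect can hide a ripple of height $\Lambda^{-\alpha}$, and a $\nu$-smooth exposure density can hide a ripple of height $\Lambda^{-\nu}$. The product of the two ripples has a smooth part, which can imitate or cancel an interaction of size $\Lambda^{-\alpha-\nu}$. Under the conditions of Section 3, we show that larger effects can be selected once they also exceed the usual noise level $n_p^{-1/2}$. The results cover interactions of any fixed order.

Section 2 reviews earlier methods. Section 3 gives the model, the estimator and the theorems. Section 4 draws consequences for cohort design, and Section 5 discusses limitations. The algorithm and proofs are in the Web Appendices.

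## 2 Review of existing methods for error-prone exposures

Each subject has long-term exposures $X\in\mathbb R^p$, and we observe
$$Y=f(X)+\epsilon,\qquad W_t=X+U_t,\quad t=1,\dots,m. \tag{1}$$

### 2.1 Methods for parametric response surfaces

**Visit averaging** [2]: The mean $\bar W$ is used in place of $X$. A regression calibration calculation [3] shows the cost. Let $X_1,X_2$ be jointly normal with mean zero, unit variance and correlation $\varrho$. Let $U_t\sim N(0,\sigma^2I)$ be independent errors, and let $f=x_1+x_2+x_1^2$. With $\tau=\sigma^2/m$, the coefficient of $\bar W_1\bar W_2$ in $E(Y\mid\bar W)$ is
$$\frac{2\varrho\tau(1+\tau-\varrho^2)}{\{(1+\tau)^2-\varrho^2\}^2}. \tag{2}$$
This false interaction has order $1/m$, although everything in the model is smooth. Both parents are present, so a heredity constraint does not remove it.

**Moment corrections** [4, 5, 6]: The normal equations of a linear or polynomial model are corrected for the errors. The guarantees take the parametric form to be exact.

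### 2.2 Methods for nonparametric response surfaces

**Deconvolution** [7, 8, 9, 10]: These methods estimate general or additive regression functions when at least one measurement has an error independent of $X$. For quadratic functionals of a density, Butucea [11] obtained rates faster than those for the density itself.

**Populations of parameters** [12, 13]: From $m$ Bernoulli trials per subject, the distribution of success probabilities can be estimated in Wasserstein distance at rate $1/\min\{m,\sqrt{m\log n}\}$, for $m$ up to a power of $n$. This is the closest precedent for our resolution $\Lambda$, and we borrow the use of polynomial approximation from it. Recent minimax work on replicated measurements treats latent covariance [14] and prediction [15].

**Debiased estimation of functionals** [16, 17]: With exact covariates, a one-step correction reduces the bias to a product of two errors. Our correction follows [17]. Perturbing two functions together to obtain a lower bound follows [16].

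To our knowledge, no earlier result gives matching bounds for interaction selection in (1) as a function of $n$, $m$ and $p$.

## 3 Replicate-corrected hierarchical selection

### 3.1 Formulation

Fix integers $s\ge d\ge2$ and $K\ge1$, and numbers $\alpha,\nu>0$ and $M\ge4$. Constants $c,C>0$ depend only on these quantities. Let $p\ge2$, and let $\mu$ be the uniform probability measure on a cube $[-1,1]^q$ of the relevant dimension. The $C^\alpha$ norm is the largest of the sup norms of derivatives up to order $\lceil\alpha\rceil-1$ and the Hölder constants, with exponent $\alpha+1-\lceil\alpha\rceil$, of the derivatives of that order.

The class $\mathcal M$ consists of models (1), with independent and identically distributed subjects and $X\in[-1,1]^p$, that satisfy three conditions.

- **(A1) Errors.** $E(\epsilon\mid X)=0$ and $E\epsilon^2\le M$. There is a $\sigma$-field $\mathcal A$, for which $(X,Y)$ is measurable, given which $U_1,\dots,U_m$ are independent with mean zero and $E(U_{tj}^2\mid\mathcal A)\le M$.
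- **(A2) Response.** The function $f$ depends on at most $s$ exposures, and $\|f\|_{C^\alpha}\le M$. Its ANOVA decomposition under $\mu$ is $f=\sum_{|J|\le d}f_J(x_J)$. The set $\mathcal P=\{J\ne\emptyset:f_J\ne0\}$ obeys strong heredity: it contains every nonempty subset of each of its members.
- **(A3) Exposures.** Every set of at most $2s$ exposures has a density $\pi$ relative to $\mu$, with $\pi\ge1/M$ and $\|\pi\|_{C^\nu}\le M$.

Condition (A1) allows errors that are skewed, heavy-tailed, correlated across chemicals, and dependent on the subject's exposure level. Pairwise models have $d=2$.

Let $\psi_1,\dots,\psi_K$ be the orthonormal Legendre polynomials of degrees $1,\dots,K$. For $1\le|J|\le d$, the group $\theta_J$ collects the coefficients $\int f\psi\,d\mu$ of the basis products $\psi=\prod_{j\in J}\psi_{a_j}(x_j)$. For $d=2$ these are the main effect and interaction groups of [2], in an orthonormal basis. We do not assume that the basis spans $f$. Write $\mathcal M(\rho)$ for the models in $\mathcal M$ with $\|\theta_J\|_\infty\ge\rho$ for all $J\in\mathcal P$.

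Throughout, $n_p=n/\log p\ge3$ and
$$\kappa=\alpha+\nu,\qquad \Lambda=\min\{m,\sqrt{m\log n_p}\},\qquad r=n_p^{-1/2}+\Lambda^{-\kappa}. \tag{3}$$

### 3.2 Constructing the estimator

For a trigonometric polynomial $u$, we replace the unobserved value $u(X)$ by
$$\tilde u=\sum_{k=0}^m\frac{(m-k)!}{m!}\sum_{t_1<\dots<t_k}D^ku(0)[W_{t_1},\dots,W_{t_k}], \tag{4}$$
where $D^ku(0)$ is the $k$th derivative as a multilinear form. This is a U-statistic [18] over one subject's visits. No visit occurs twice in a product, so its mean does not involve the error law. For $u=e^{i\omega^\top x}$, the inner sums are elementary symmetric polynomials in the numbers $i\omega^\top W_t$.

Using (4), we fit $f$ and a weight function at frequencies up to a small multiple of $\Lambda$, and combine them in a one-step estimate of each coefficient. Comparing candidate sets of exposures then gives $\hat\theta$. Web Appendix A lists the steps. The selected model $\hat{\mathcal P}$ consists of all nonempty subsets of the sets $J$ with $\|\hat\theta_J\|_\infty>C_*r$, where $C_*$ is the constant below.

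### 3.3 Sparsistency and optimality

**Theorem 1** (Sparsistency): Suppose that $\min(\alpha,\nu)>d/2$ or that $m\le n_p^{1/(\kappa+d)}$. There is a constant $C_*$ such that, for every model in $\mathcal M$, with probability at least $1-p^{-4}$,
$$\|\hat\theta-\theta\|_\infty\le C_*r.$$
On this event $\hat{\mathcal P}\subseteq\mathcal P$. Equality holds if $\|\theta_J\|_\infty>2C_*r$ for every maximal $J\in\mathcal P$.

*Proof:* See Web Appendix B.

The same proof applies with $p$ replaced by any larger number in $n_p$, in the number of batches and in the probability bound.

**Theorem 2** (Matching lower bound): Let $\alpha,\nu>0$. There is a constant $c$ such that, if $\rho\le cr$, every selection rule misidentifies the set of interactions with probability at least $1/4$ under some model in $\mathcal M(\rho)$. This holds within each of two submodels:

(a) for every $m\ge1$, models with a binary outcome and one known conditional law of the visits given $X$;

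(b) for $m\ge n_p^{\delta}$, models in which $\epsilon\sim N(0,1)$ and $U_t\sim N(0,I)$ are independent of each other and of $X$. Here $\delta>0$ is arbitrary, and $c$ also depends on $\delta$.

When $p=2$, both main effects can in addition be required to satisfy $\|\theta_{\{j\}}\|_\infty\ge1/20$.

*Proof:* See Web Appendices C.1–C.3.

Under the conditions of Theorem 1, the selection threshold therefore has exact order $r$. In the range of part (b), knowing that the errors are Gaussian does not improve the order attained under (A1) alone. The last assertion shows that strong, known parents do not remove the barrier.

The next result treats a fixed number of visits, and allows the independent Gaussian outcome noise assumed in [2].

**Theorem 3** (Non-identification): Let $p=2$, fix $m$, and fix a centered noise law with variance at most $M$. There are two models in $\mathcal M$ with the same distribution of $(Y,W_1,\dots,W_m)$, one additive and the other with $\theta_{\{1,2\}}\ne0$. In both, $f$ and $\pi$ are infinitely differentiable, both main effects are present, and $\epsilon$ has the given law independently of $(X,W_1,\dots,W_m)$. The two models share one heteroscedastic law of the visits given $X$.

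*Proof:* See Web Appendix C.4.

## 4 Implications for cohort design

Assume $\min(\alpha,\nu)>d/2$. Formula (3) then answers three design questions, up to constants.

1. **Can more subjects replace more visits?** Only up to a point. Effects of size $\rho$ require $m\gtrsim\rho^{-1/\kappa}$, however large $n$ is. If $n_p$ lies between a large multiple of $\rho^{-2}$ and a fixed power of $1/\rho$, the number of visits that is necessary and sufficient has order $\rho^{-2/\kappa}/\log(1/\rho)$ as $\rho\to0$.

2. **When is measurement error harmless?** The error-free threshold $\sqrt{\log p/n}$ is attainable if and only if $m\gtrsim n_p^{1/\kappa}/\log n_p$. By comparison, the bias (2) of visit averaging falls to that level only when $m\gtrsim\sqrt{n_p}$.

3. **How should specimens be allocated?** Suppose every subject has the same number of visits, and the budget $G=nm/\log p$ is large. The best threshold has order $(G\log G)^{-\kappa/(2\kappa+2)}$, attained at $n_p\asymp(G\log G)^{\kappa/(\kappa+1)}$.

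These are worst-case statements, and they do not imply that the interactions reported for LIFECODES are false. Theorem 3 does show that, with three visits, (A1)–(A3) alone cannot guarantee correct selection at any sample size.

## 5 Discussion

The unavoidable confounding is the product of the unresolved part of the response and the unresolved part of the exposure density. Smoothness of either reduces the number of visits needed, and the optimal order can be reached without an error model.

Several limitations remain. The sparsity $s$ is fixed, the estimator searches over subsets of size at most $2s$, and its tuning uses the smoothness bounds. Condition (A1) can fail when the outcome is measured in the same specimens as the exposures. The lower bounds need a nonparametric response: if a pairwise model lies exactly in the degree-$K$ basis, $4K$ visits give unbiased normal equations. Finally, suppose the outcome noise is known to be independent and Gaussian, and $m$ grows more slowly than every power of $n_p$. Theorem 2(b) then excludes polynomial rates, because extra visits can be discarded, but we have not determined the exact order in that submodel.

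## Web Appendix A: Selection algorithm

### A.1. Smoothing operator

Fix a set $S$ of $q\le2s$ exposures. Let $\mathcal H\subset L^2(\mu)$ be the closed space of sums of functions of at most $d$ of these variables. Let $\mathcal T_N$ be the real $2\pi$-periodic trigonometric polynomials whose frequencies lie in $[-N,N]^q$ and have at most $d$ nonzero coordinates. Its dimension is at most $CN^d$. Write $\|\cdot\|_{\mathbb T}$ for the normalized $L^2$ norm on the torus.

There is a linear map $R_N:\mathcal H\to\mathcal T_N$ such that, for $\lambda\in\{\alpha,\nu\}$,
$$\|R_Nu\|_{\mathbb T}\le C\|u\|_{L^2(\mu)},\quad \|R_Nu\|_{C^\lambda(\mathbb R^q)}\le C\|u\|_{C^\lambda},\quad \sup_{[-1,1]^q}|R_Nu-u|\le CN^{-\lambda}\|u\|_{C^\lambda}. \tag{5}$$
To construct it, extend each ANOVA component $u_J$ to a function supported in $(-2,2)^J$, by higher-order reflection across the faces [19] and a smooth cutoff. Periodize the extension and convolve it with a product de la Vallée Poussin kernel of degree at most $N$. Each operation is bounded in $L^2$ and in $C^\lambda$, which gives the first two bounds. The third follows from Jackson's theorem [20].

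Put $\mathcal B_\lambda=\{u\in\mathcal H:\|u\|_{C^\lambda}\le M'\}$, with $M'\ge M$ as in Lemma 2 below. The set $R_N\mathcal B_\lambda$ is compact.

### A.2. Algorithm

The constants $c_0$, $C_1$ and $N_0$ are chosen in Web Appendix B. Set
$$N=\big\lfloor\min\{c_0\Lambda,\ n_p^{1/(2\kappa)}\}\big\rfloor.$$
If $N\le N_0$, return $\hat\theta=0$. Otherwise proceed as follows.

1. Form $B=2\lceil C_1\log p\rceil+1$ disjoint batches, each with two halves of $n_0=\lfloor n/(2B)\rfloor$ subjects. Let $\mathbb P_1$ and $\mathbb P_2$ denote averages over the two halves of a batch.
2. For each batch, each $S$ with $1\le|S|\le2s$, and each basis product $\psi$ in the variables of $S$, compute
$$\hat f\in\arg\min_{u\in R_N\mathcal B_\alpha}\mathbb P_1\big[\widetilde{u^2}-2Y\tilde u\big],\qquad \hat g\in\arg\min_{u\in R_N\mathcal B_\nu}\Big\{\mathbb P_1\widetilde{u^2}-2\int\psi u\,d\mu\Big\},$$
$$\check\theta=\int\psi\hat f\,d\mu+\mathbb P_2\big[Y\tilde{\hat g}-\widetilde{\hat f\hat g}\big].$$
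3. Let $\hat\theta^S$ contain the medians of these estimates over batches, with zeros in the groups $J\not\subseteq S$.
4. Among sets with $1\le|S|\le s$, let $\hat S$ minimize $\max\{\|\hat\theta^{S'}-\hat\theta^S\|_\infty:S'\supseteq S,\ |S'|\le2s\}$. Return $\hat\theta=\hat\theta^{\hat S}$.

Step 3 is the usual median-of-batches device, and Step 4 is a comparison in the style of Lepski's method.

## Web Appendix B: Sparsistency proof details

### B.1. Bias and variance of the visit statistic

**Lemma 1.** Let $u$ be a real trigonometric polynomial in $q$ variables, of degree at most $L$ in each, where $1\le L\le m/(6q)$. Under (A1),
$$|E(\tilde u\mid\mathcal A)-u(X)|\le2^{-m}\|u\|_\infty,\qquad \operatorname{Var}(\tilde u\mid\mathcal A)\le\frac{4\|\nabla u\|_\infty^2}{L^2}\,e^{6q^2ML^2/m}.$$
Here the sup norms are over $\mathbb R^q$, and $\|\nabla u\|_\infty=\max_j\|\partial_ju\|_\infty$. The latter is at most $L\|u\|_\infty$ by Bernstein's inequality.

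*Proof.* Let $P$ be the Taylor polynomial of $u$ of degree $m$ at zero. Substitute $W_t=X+U_t$ in (4) and use
$$\frac{(m-l)!}{m!}\binom{m-k}{l-k}=\frac{(m-k)!}{m!\,(l-k)!}.$$
This gives
$$\tilde u=\sum_{k=0}^m\frac{(m-k)!}{m!}\sum_{t_1<\dots<t_k}D^kP(X)[U_{t_1},\dots,U_{t_k}].$$
Given $\mathcal A$, terms with different sets of visits are orthogonal, and $E(\|U_t\|_1^2\mid\mathcal A)\le q^2M$ on these $q$ coordinates. Hence $E(\tilde u\mid\mathcal A)=P(X)$. Since $m!/(m-k)!\ge(m/e)^k$,
$$\operatorname{Var}(\tilde u\mid\mathcal A)\le\sum_{k=1}^m\frac{(eq^2M/m)^k}{k!}\max_{|a|=k}|\partial^aP(X)|^2. \tag{6}$$

For $|a|=k$, the polynomial $\partial^aP$ is the Taylor polynomial of $\partial^au$ of degree $m-k$. Put $j=m-k+1$. Taylor's theorem and Bernstein's inequality give
$$|\partial^aP(X)-\partial^au(X)|\le\|\partial^au\|_\infty\,(m/6)^j/j!.$$
For $k=0$ the last factor is at most $(e/6)^{m+1}\le2^{-m}$, which proves the bias bound. In general that factor is at most $1$ when $j\ge m/2$. Otherwise $k>m/2$, and it is at most $e^{m/6}\le e^{k/3}$. Thus $|\partial^aP(X)|\le2e^{k/3}L^{k-1}\|\nabla u\|_\infty$ for $k\ge1$. Insert this in (6) and use $e^{5/3}<6$. ∎

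### B.2. Smoothness of the weight function

**Lemma 2.** Let $\pi$ be the density of $X_S$, and let $\psi\in\mathcal H$ be a basis product. There is $g\in\mathcal H$ with
$$\int gu\,\pi\,d\mu=\int\psi u\,d\mu\quad\text{for all }u\in\mathcal H, \tag{7}$$
and $\|g\|_{C^\nu}\le M'$ for a constant $M'$.

*Proof.* The Riesz representation theorem gives $g$, with $\|g\|_{L^2(\mu)}\le M$. Let $g=\sum_Jg_J$ be its ANOVA decomposition under $\mu$. We prove the following by induction on $|A|$: for all $J\supseteq A$, the map $x_A\mapsto g_J(x_A,\cdot)$ has a version with bounded $C^\nu$ norm as an $L^2$-valued function. This is trivial for $A=\emptyset$, and the case $A=J$ proves the lemma.

Let $1\le|A|\le d$. Let $\mathcal E$ be the closed space of sums of functions of at most $d-|A|$ variables in $S\setminus A$, and let $\Pi$ be the $L^2(\mu)$ projection onto it. The function $G(x_A)=\sum_{J\supseteq A}g_J(x_A,\cdot)$ lies in $\mathcal E$. Apply (7) to products of a function of $x_A$ with an element of $\mathcal E$. For almost every $x_A$ we obtain
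$$H(x_A)G(x_A)=\Pi\Big[\psi-\pi\sum_{J\not\supseteq A}g_J\Big](x_A,\cdot),$$
where $H(x_A)v=\Pi[\pi(x_A,\cdot)v]$ for $v\in\mathcal E$.

Each $g_J$ on the right depends on $x_A$ only through the proper subset $J\cap A$. The right side is therefore $C^\nu$, by induction and (A3). The operator $H(x_A)$ is self-adjoint, bounded below by $1/M$, and $C^\nu$ in operator norm. The identity
$$H(x)^{-1}-H(x')^{-1}=H(x)^{-1}\{H(x')-H(x)\}H(x')^{-1}$$
and its differentiated forms show that the inverse is also $C^\nu$, with bounded norm. The same follows for $G$. Finally, $g_J(x_A,\cdot)$ is the ANOVA component of $G(x_A)$ indexed by $J\setminus A$, which is a fixed orthogonal projection of it. ∎

### B.3. Choice of resolution

If $N\le N_0$, then $r\ge c$, and the estimation bound holds because $\|\theta\|_\infty\le M$. Assume $N>N_0$, with $N_0$ large. Then $n_0\asymp n_p$ and $N^{-\kappa}\asymp r$.

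Take $c_0\le1/(24s)$, so that Lemma 1 applies with $L=2N$ and $q\le2s$. Put
$$V=e^{48s^2MN^2/m},\qquad \zeta=Vn_0^{-1/2}+2^{-m}.$$
We have $V\le n_p^{\delta_0}$ with $\delta_0=48s^2Mc_0^2$. Since $m\ge N$, the term $2^{-m}$ is at most a constant times any fixed negative power of $N$. There are two cases. In each we define $\eta>0$, and we take $c_0$ small enough that $\delta_0<\eta/(2\kappa+2d)$.

*Case 1: $m\le n_p^{1/(\kappa+d)}$.* Let $\eta=\min(\kappa,1)/2$. From $N^2\le m\log n_p$ we get $N^{\kappa+d-\eta}\le Cn_p^{1/2-\delta_0}$. Hence $\zeta\le CN^{\eta-\kappa-d}$.

*Case 2: $m>n_p^{1/(\kappa+d)}$ and $\alpha,\nu>d/2$.* Let $\eta=\min(\alpha-d/2,\nu-d/2,1)$. Now $N\ge cn_p^{1/(2\kappa+2d)}$, so $V\le CN^\eta$. Also $n_p^{-1/2}\le N^{-\kappa}$. Hence $\zeta\le CN^{\eta-\kappa}$, where $\kappa\ge d+2\eta$.

In both cases,
$$N^d\zeta\le CN^{-\eta},\qquad N^{d/2}\zeta\le CN^{-\max(\alpha,\nu)}. \tag{8}$$

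### B.4. Error in one batch

Suppose that $S$ contains all active exposures. We show that $|\check\theta-\int f\psi\,d\mu|\le C_2r$ with probability at least $0.9$. Write $\|u\|_\pi^2=Eu(X)^2$, $f_N=R_Nf$ and $g_N=R_Ng$.

Let $(e_a)$ be the real trigonometric orthonormal basis of $\mathcal T_N$, and define
$$\Xi_{ab}=\mathbb P_1\widetilde{e_ae_b}-E[e_ae_b],\quad \xi_a=\mathbb P_1[Y\tilde e_a-\widetilde{f_Ne_a}]-E[(f-f_N)e_a],\quad \xi'_a=E[g_Ne_a]-\mathbb P_1\widetilde{g_Ne_a}.$$
Functions inside expectations are evaluated at $X$. Every function under a tilde has bounded sup norm, and $Y$ is $\mathcal A$-measurable. By Lemma 1, each entry has mean square at most $C\zeta^2$. Markov's inequality gives, with probability at least $0.95$,
$$\|\Xi\|_F\le CN^d\zeta,\qquad \|\xi\|_2+\|\xi'\|_2\le CN^{d/2}\zeta.$$

Work on this event, and put $v=\hat f-f_N$. Minimality of $\hat f$ gives $\mathbb P_1\widetilde{v^2}\le2\mathbb P_1[Y\tilde v-\widetilde{f_Nv}]$. Therefore
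$$\|v\|_\pi^2\le CN^{-\alpha}\|v\|_\pi+CN^{d/2}\zeta\|v\|_{\mathbb T}+CN^d\zeta\|v\|_{\mathbb T}^2.$$
We have $v=R_Nv_0$ with $\|v_0\|_{C^\alpha}\le2M'$. Set $t=\|v\|_\pi+N^{-\alpha}$. Then (5) and (A3) give $\|v\|_{\mathbb T}\le C\|v_0\|_{L^2(\mu)}\le Ct$. By (8), $t^2\le CN^{-\alpha}t+CN^{-\eta}t^2$, so $t\le CN^{-\alpha}$ when $N_0$ is large.

For $v=\hat g-g_N$, minimality and (7) give $\mathbb P_1\widetilde{v^2}\le2\{E[gv]-\mathbb P_1\widetilde{g_Nv}\}$. The same argument applies with $\xi'$ and $\nu$. We conclude that
$$\|\hat f-f\|_\pi\le CN^{-\alpha},\qquad\|\hat g-g\|_\pi\le CN^{-\nu}.$$

Now condition on the first half of the batch. By (7) and Lemma 1, the bias of $\check\theta$ is
$$E[(\hat g-g)(f-\hat f)]+O(2^{-m})=O(N^{-\kappa}).$$
In Case 1, the functions $\hat f$ and $\hat g$ are bounded, so the standard deviation of $\check\theta$ is at most $C\zeta\le CN^{-\kappa}$. In Case 2 their gradients are also bounded, because $\alpha,\nu>1$. Lemma 1 then bounds the standard deviation by $C(1+V/N)n_0^{-1/2}\le Cn_p^{-1/2}$. Chebyshev's inequality at level $0.05$ proves the claim.

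### B.5. Proof of Theorem 1

By Hoeffding's inequality, for a set $S$ containing the active exposures, each median errs by more than $C_2r$ with probability at most $e^{-0.32B}$. There are at most $\{p(K+1)\}^{2s}$ pairs $(S,\psi)$. Choose $C_1$ so that, with probability at least $1-p^{-4}$, we have $\|\hat\theta^S-\theta\|_\infty\le C_2r$ for all such $S$.

Let $S_0$ be a nonempty set of size at most $s$ containing the active exposures. Its criterion in Step 4 is at most $2C_2r$, so the same is true of $\hat S$. Taking $S'=\hat S\cup S_0$ gives $\|\hat\theta-\theta\|_\infty\le3C_2r$.

With $C_*\ge3C_2$, every group above the threshold has $\theta_J\ne0$, and its nonempty subsets lie in $\mathcal P$ by heredity. Every group with $\|\theta_J\|_\infty>2C_*r$ is selected, together with its nonempty subsets. ∎

## Web Appendix C: Lower bound proof details

### C.1. Reduction

For Theorem 2 we construct laws $P_1,\dots,P_p$ of one subject's data, from models in $\mathcal M(cr)$. Model 1 is additive, and model $j\ge2$ has the single interaction $\{1,j\}$. It suffices to ensure that
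$$\mathrm{KL}(P_j\|P_1)\le0.1/n_p\quad\text{for all }j. \tag{9}$$
Indeed, for $p\ge3$, Fano's inequality then bounds the worst error probability below by $0.9-\log2/\log p>1/4$. For $p=2$, Pinsker's inequality gives a bound above $0.4$.

In part (a), $Y\in\{-1,1\}$ has mean $f(X)$ and $W_{tj}\in\{-2,2\}$ has mean $X_j$, all independently given $X$. We call these *two-point visits*. The likelihood of the visits for one exposure is
$$\ell(w\mid x)=\prod_{t=1}^m\frac{1+w_tx/4}{2}.$$

Let $b(x)=x_1/8$ if $p>2$, and $b(x)=(x_1+x_2)/8$ if $p=2$. Its nonzero Legendre coefficients equal $\sqrt3/24>1/20$. Below, $\varepsilon$ is a sufficiently small constant. Every regression function will be within $O(\varepsilon)$ of $b$, which gives the last assertion of the theorem.

Suppose first that $\Lambda^{-\kappa}\le Cn_p^{-1/2}$. Take $X$ uniform, $f^1=b$ and $f^j=b+\varepsilon n_p^{-1/2}(1+x_1)x_j$. In either submodel the divergence is at most $C\varepsilon^2/n_p$, even when $X$ is observed. This settles that case. We may therefore assume that $n_p$ is large and that $\Lambda^{-\kappa}\ge n_p^{-1/2}$. In particular, $m\le n_p^{1/\kappa}$.

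### C.2. Proof of Theorem 2(a)

Let $k=\lceil\max(\alpha,\nu)\rceil+1$. Let $N$ be the smallest even integer above $C_3\Lambda$, where $C_3\ge4k+6$ is a large constant. With the Chebyshev polynomial $T_N(\cos\vartheta)=\cos N\vartheta$, define
$$u(x)=\varepsilon N^{-\alpha}(1-x^2)^kT_N(x),\qquad v(x)=2\varepsilon N^{-\nu}(1+x)(1-x^2)^{k-1/2}T_N(x),$$
$$h(x)=\varepsilon^2N^{-\kappa}(1+x)(1-x^2)^{2k-1/2}.$$
Since $2T_N^2=1+T_{2N}$, we have $uv=h+hT_{2N}$. By Chebyshev orthogonality, the functions $v$, $xv$ and $hT_{2N}$ are orthogonal in $L^2(dx)$ to all polynomials of degree at most $N/2$.

The exposure densities and regression functions are
$$\pi^1=1,\quad f^1=b+u(x_1),\qquad\quad \pi^j=1-v(x_1)x_j,\quad f^j=f^1+\frac{h(x_1)x_j}{\pi^j}.$$

*Membership in the class.* Under $x=\cos\vartheta$, each derivative in $x$ lowers the power of $\sin\vartheta$ by at most two and costs a factor of at most $CN$. For $i\le k-1$, the $i$th derivatives of $u$ and $v$ are thus $O(\varepsilon N^{i-\alpha})$ and $O(\varepsilon N^{i-\nu})$. Those of $f^j-f^1$ are $O(\varepsilon^2N^{i-\kappa})$. Interpolation gives $\|f^j-b\|_{C^\alpha}+\|\pi^j-1\|_{C^\nu}\le C\varepsilon$.

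Both $\int h\,dx$ and $\int xh\,dx$ are positive constant multiples of $\varepsilon^2N^{-\kappa}$, and $1/\pi^j=1+O(\varepsilon)$. So the groups $\{1\}$, $\{j\}$ and $\{1,j\}$ of $f^j$ all have size at least $cN^{-\kappa}$, which has order $r$.

*Distance between the laws.* Relative to model 1, the density of $(Y,X)$ changes by
$$\Delta_y(x)=-\tfrac12x_j\big[(1+yb(x))\,v(x_1)+y\,h(x_1)T_{2N}(x_1)\big].$$
This is bounded by one. As a function of $x_1$, it is orthogonal to polynomials of degree at most $N/2$. Summing out the visits of the other exposures gives
$$\|P_j-P_1\|_1\le\sum_{y=\pm1}\ \sup_{x_2,\dots,x_p}\ \sup_F\Big|\int\Delta_y(x)F(x_1)\,d\mu(x_1)\Big|, \tag{10}$$
where $F(z)=\sum_w\pm\,\ell(w\mid z)$ ranges over all choices of signs. Each $F$ has degree at most $m$. Hence (10) vanishes if $N\ge2m$, which covers $m\le\log n_p$.

Otherwise $N^2\ge C_3^2m\log n_p$ and $t=N/(4m)<1/2$. For $|\operatorname{Re}z|\le3/2$,
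$$|F(z)|\le\Big(\frac{|1+z/2|+|1-z/2|}{2}\Big)^m\le e^{m(\operatorname{Im}z)^2/2}.$$
Thus $|F|\le e^{mt^2}$ in the ellipse with semi-axes $\cosh t$ and $\sinh t$. A function analytic and bounded by $A$ in this ellipse is approximated on $[-1,1]$, to within $2Ae^{-tL}/(e^t-1)$, by a polynomial of degree $L$ [21, Theorem 8.2]. Taking $L=N/2$ in (10) yields
$$\|P_j-P_1\|_1\le16m\,e^{-N^2/(16m)}\le16\,n_p^{1/\kappa-C_3^2/16}.$$
The likelihood ratio $dP_j/dP_1$ is bounded, so $\mathrm{KL}\le\chi^2\le C\|P_j-P_1\|_1$. For large $C_3$ this proves (9). ∎

### C.3. Proof of Theorem 2(b)

A Gaussian outcome also carries information on higher moments of $f(X)$, so these must be matched too. Let $N=\lceil5\sqrt{m\log n_p}\rceil$. Then $N\asymp\Lambda$ and $N\ge n_p^{\delta/2}$. Fix an integer $L$, depending on $\alpha$ and $\delta$, such that $N^{-\alpha L}+N^{1-L}\le2n_p^{-3}$.

Define $Q(z,\vartheta)=1+\sum_{l=1}^Lq_l(z)\cos l\vartheta$ by the equations
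$$\int_0^{2\pi}(\cos\vartheta+z)^i\,Q(z,\vartheta)\,d\vartheta=\int_0^{2\pi}\cos^i\vartheta\,d\vartheta,\qquad 0\le i\le L. \tag{11}$$
The equation for $i=0$ holds automatically. The others form a triangular system with nonzero diagonal entries that do not depend on $z$. So each $q_l$ is a polynomial, and $q_l(0)=0$.

Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,1)$. Put $a=\varepsilon N^{-\alpha}$ and $z(x)=\varepsilon N^{-\nu}\chi(x_1)x_j$, and set
$$\pi^1=1,\quad f^1=b+a\cos Nx_1,\qquad\quad \pi^j=Z^{-1}Q(z(x),Nx_1),\quad f^j=f^1+az(x).$$
Integration by parts shows that the normalizing constant is $Z=1+O(\varepsilon N^{-L})$. As before, $\|f^j-b\|_{C^\alpha}+\|\pi^j-1\|_{C^\nu}\le C\varepsilon$, and every nonzero group has size at least $cN^{-\kappa}$.

Let $\varphi$ be the standard normal density. Expand $\varphi(y-f^j(x))$ and $\varphi(y-f^1(x))$ about $y-b(x)$ to order $L$. Up to an $L^1$ error of $O(N^{-\alpha L}+N^{-L})$, the two densities of $(Y,X)$ differ by
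$$\sum_{i=0}^L\frac{(-a)^i}{i!}\varphi^{(i)}(y-b(x))\Big[(\cos Nx_1+z(x))^i\,Q(z(x),Nx_1)-\cos^iNx_1\Big].$$
By (11), each bracket has no constant harmonic. It also vanishes when $z=0$. The display is therefore a sum of terms $A_l(y,x)\cos(lNx_1)$ with $1\le l\le2L$. Each $A_l$ is smooth and supported in $0<x_1<1$, and each of its $x_1$-derivatives is $O(e^{-y^2/4})$, uniformly in $N$.

The mean $\bar W$ is sufficient for $X$, so the remaining step is to convolve in $x_1$ with $N(0,1/m)$. Convolution in the other coordinates cannot increase the $L^1$ norm. On $|\omega|\le N/2$, the Fourier transform of each term is $O(N^{-L}e^{-y^2/4})$. Elsewhere the Gaussian multiplier is at most $e^{-N^2/(8m)}$. Use Plancherel's theorem and the Cauchy–Schwarz inequality on $[-2,2]$, and the Gaussian tail bound outside. This gives
$$\|P_j-P_1\|_1\le C\big(N^{-\alpha L}+N^{1-L}+e^{-N^2/(8m)}+e^{-m/2}\big)\le Cn_p^{-3}.$$
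The likelihood ratio $R=dP_j/dP_1$ is at most $Ce^{C|Y|}$, so its third moment under $P_1$ is bounded. Hence
$$\mathrm{KL}(P_j\|P_1)\le E_1(R-1)^2\le\big(E_1|R-1|\cdot E_1|R-1|^3\big)^{1/2}\le Cn_p^{-3/2},$$
which proves (9) for large $n_p$. ∎

### C.4. Proof of Theorem 3

Use two-point visits. Put $\phi(x)=e^x/30$ and $\Omega=\{(x,z):|x|\le1,\ |z-\phi(x)|\le1\}$. Let $H\ge0$ be a nonzero smooth function with compact support in $(0,1)\times(1/4,1/2)$.

The functions $x^i\phi(x)^j$, for $0\le i,j\le m$, are linearly independent on $[-1,1]$. Let $(g_{ij})$ be the dual basis of their span in $L^2(dx)$. For small $\gamma>0$, set
$$G(x,z)=\sum_{i,j=0}^m g_{ij}(x)\int_{-1}^1t^i\big[\{\phi(t)+\gamma H(t,z)\}^j-\phi(t)^j\big]dt.$$
Then $G$ vanishes unless $1/4<z<1/2$, and for such $z$ the section of $\Omega$ is all of $[-1,1]$. For every $z$ and $0\le i,j\le m$,
$$\int x^i\phi(x)^j\{1+G(x,z)\}\,dx=\int x^i\{\phi(x)+\gamma H(x,z)\}^j\,dx, \tag{12}$$
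where the integrals run over the section of $\Omega$ at $z$.

In both models $Y=Z+\epsilon$.

- **Model 0.** The pair $(X_1,Z)$ has density $1+G$ relative to the uniform law on $\Omega$, and $X_2=Z-\phi(X_1)$. Its regression function $f^0=\phi(x_1)+x_2$ is additive.
- **Model 1.** The pair $(X_1,Z)$ is uniform on $\Omega$, and $X_2=Z-\phi(X_1)-\gamma H(X_1,Z)$. For small $\gamma$, this map from $\Omega$ onto $[-1,1]^2$ has a smooth inverse, which defines $Z=f^1(X)$.

As $\gamma\to0$, both exposure densities tend to $1$, and $f^1$ tends to $f^0$, in every $C^k$ norm. For small $\gamma$, both models therefore lie in $\mathcal M$ and have both main effects. The difference $f^1-f^0=\gamma H(x_1,f^1)$ is nonnegative and nonzero, and it is supported where $x_1,x_2>0$. Hence $\int x_1x_2f^1\,d\mu>0$, so $\theta_{\{1,2\}}\ne0$ in Model 1.

By (12) and the binomial theorem, the measures $E[X_1^iX_2^j;\,Z\in dz]$ agree in the two models for all $i,j\le m$. The likelihood of the visits is a polynomial of degree at most $m$ in each of $X_1$ and $X_2$. So $(Z,W_1,\dots,W_m)$ has the same law in both models, and adding independent noise to $Z$ preserves this equality. ∎
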